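# Trend Drift in Fast RobustSTL: Brownian Limits for Robust Decomposition of Trendless Time Series

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast RobustSTL extracts a trend by fitting seasonal differences with a penalized least absolute deviations (LAD) loss and summing the fitted increments. We ask whether the error of this sum stays bounded, and show that it does not. Take a trendless series with period $T$ and i.i.d. noise that has full support and more than two moments, and break ties by least norm. For all penalty weights with $0<\lambda_1<T$ and $\lambda_1+2\lambda_2>1$, the extracted trend, less a linear term, converges after rescaling to a nondegenerate Brownian motion. Its mean squared error grows at least linearly in the record length $N$, while the remainder has bounded moments. For long periods, a fixed number of seasons, an explicit range of weights and no prefilter, we find the variance of the random-walk steps exactly. Changing the penalty does not help in the worst case. Without prefiltering, under Gaussian noise with a fraction $\alpha$ of large enough outliers, every convex penalty has error at least of order $\alpha\sqrt N/T$ on some linear trend, with probability at least $1/4$. A linear-time correction keeps the error moments bounded.

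**KEYWORDS:** time series; seasonal-trend decomposition; least absolute deviations; spurious unit root; invariance principle

## 1 INTRODUCTION

Seasonal-trend decomposition is routinely applied to long monitoring records, and its trend is read as evidence that the level of a series has moved. A basic requirement is that a series without a trend should not acquire an arbitrarily large one.

RobustSTL [16] and its multi-seasonal extension Fast RobustSTL [17] remove seasonality by differencing at the longest period $T$. They fit trend increments to the differences with an LAD loss and two $\ell_1$ penalties, and then add the increments up. This looks harmless, because differenced noise telescopes when summed. However, an LAD fit responds to the *signs* of the differences, and signs do not telescope.

In this paper, we show that the extracted trend drifts, and we make four contributions.

- **Brownian limit.** Under mild conditions on i.i.d. noise, the least-norm trend of a trendless series obeys an invariance principle with strictly positive variance (Theorem 4.1). This covers the bilateral prefilter and every tuning with $\lambda_1>0$ that avoids the two degenerate behaviors in Table 1.
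- **Exact constant.** For long periods and an explicit range of weights, without prefiltering, the seasonal means of the trend are asymptotically white noise plus a random walk. The two parts have equal innovation variance, whatever the noise density of bounded variation (Theorem 4.3).
- **All convex penalties.** For unfiltered data and noise of finite Fisher information, we prove a finite-sample lower bound for LAD on seasonal differences with an arbitrary convex penalty (Theorem 4.4).
- **A correction.** Recentering the seasonal component locally keeps the error moments bounded (Proposition 4.6).

**Table 1: Behavior of the trend step for different weights**

| Weights | Behavior |
|---|---|
| $\lambda_1+2\lambda_2\le 1$ | Copying an isolated spike into the trend costs no more than ignoring it |
| $\lambda_1\ge T$ | The least-norm trend is constant for every input |
| $\lambda_1+2\lambda_2>1$ and $0<\lambda_1<T$ | Brownian drift (Theorem 4.1) |

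Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. The proofs are in the Appendix.

## 2 RELATED WORK

The trend step was introduced in [16] and accelerated in [17]. The convergence theorem of [17] concerns the solver, and we know of no earlier asymptotic theory for the estimator itself. Zhang, Pein and Eckley [18] report from experiments that RobustSTL tends to mix trend into the seasonal component. Their own guarantees are for a different method with a polynomial trend. Cho and Matteson [5] characterize identifiability of quadratically penalized decompositions. Quantile trend filtering has risk bounds [13], but its loss acts on undifferenced data.

Spurious dynamics are well documented for linear detrending [8, 15]. The closest antecedent of the nonlinear effect studied here is the difference-sign test of Moore and Wallis [14], whose statistic has linearly growing variance on i.i.d. data. Our task is to show that the effect survives a coupled, nonsmooth optimization, in which the penalties could conceivably cancel it.

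Several tools are borrowed. Regeneration at special local patterns is used for first-passage percolation on thin graphs [1], and the coboundary criterion for zero variance goes back to Leonov [12]. Theorem 4.3 uses a Bahadur-type expansion [2] and a crude form of the multiscale discrepancy bound of [11]. Theorem 4.4 combines Le Cam's two-point method, a coupling in the spirit of [4], and the IMS localization identity [7]. The correction is the low-pass step of STL [6].

## 3 PROBLEM SETTING

### 3.1 Model Overview

We observe
$$y_t=\tau_t+s_t+\varepsilon_t,\qquad t=1,\dots,N.$$
Here $s$ has period $T\ge2$, so it may be any sum of components whose periods divide $T$. The $\varepsilon_t$ are i.i.d., and their law includes any outliers. We write $\nabla_Ty_t=y_t-y_{t-T}$.

### 3.2 The Decomposition

We recall the first three steps of [17]. The fourth only splits the seasonal output further.

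**Denoising.** The value $y'_t$ is a weighted mean of the observed $y_j$ with $|j-t|\le H$. The weights are proportional to $\exp(-(j-t)^2/2\delta_d^2-(y_j-y_t)^2/2\delta_i^2)$, and $H=0$ means no prefilter. The normalizer is at least one, so
$$|y'_t-y_t|\le B:=2H\delta_i. \tag{1}$$

**Trend extraction.** Put $g=\nabla_Ty'$, $(Mx)_t=\sum_{j=t-T+1}^tx_j$ and $(Dx)_j=x_j-x_{j-1}$. The increments $x_2,\dots,x_N$ minimize
$$\mathcal E(x)=\|g-Mx\|_1+\lambda_1\|x\|_1+\lambda_2\|Dx\|_1 . \tag{2}$$
Unless stated otherwise, $\hat x$ is the minimizer of least Euclidean norm. The relative trend is $\tilde\tau_t=\sum_{j=2}^t\hat x_j$, with $\tilde\tau_0=\tilde\tau_1=0$.

**Seasonal extraction.** The non-local filter returns a convex combination $\tilde s_t$ of the values $y'_j-\tilde\tau_j$ with $|j-t|\le K$, for a fixed $K$. We use nothing else about it. With $\bar s$ the mean of $\tilde s$ over the record, the outputs are
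$$\hat\tau=\tilde\tau+\bar s,\qquad \hat s=\tilde s-\bar s,\qquad \hat r=y-\hat\tau-\hat s .$$

### 3.3 Assumptions

If $\lambda_1\ge T$, then $x=0$ is always optimal, because $\|Mx\|_1\le T\|x\|_1$. If $y'$ is a unit spike away from the ends, copying it costs $2\lambda_1+4\lambda_2$ and ignoring it costs $2$. This explains Table 1 and leads to the working range

**(W)** $\quad 0<\lambda_1<T,\quad \lambda_2\ge0,\quad \lambda_1+2\lambda_2>1.$

The setting $T=50$, $\lambda_1=10$, $\lambda_2=0.5$ of [16] satisfies (W). Our noise condition is

**(N)** $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>2$. Moreover, either $\varepsilon_1$ has support $\mathbb R$, or $H=0$ and its support contains an interval.

## 4 DRIFT ANALYSIS

### 4.1 Brownian Limit

**Theorem 4.1.** *Assume (W), (N) and $\tau\equiv0$. There are constants $\mu$ and $\sigma>0$ such that, as $N\to\infty$ with all else fixed:*

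*(a) The process $N^{-1/2}(\tilde\tau_{\lfloor Nv\rfloor}-\mu Nv)$, $0\le v\le1$, converges weakly to $\sigma$ times a standard Brownian motion.*

*(b) Both $\frac1N\sum_t\mathbb E\hat\tau_t^2$ and $\frac1N\sum_t\mathbb E(\hat s_t-s_t)^2$ equal $(1+o(1))(\mu^2N^2/12+\sigma^2N/6)$.*

*(c) $\mathbb E|\hat r_t|^p$ is bounded uniformly in $t$ and $N$.*

*If $H=0$ or $s$ is constant, then $\mu=0$.*

Thus the seasonal output absorbs the mirror image of the spurious trend, and the size of the remainder gives no warning.

The main point is that $\sigma>0$. The mechanism is a ratchet. A slow rise in a quiet stretch is recorded in the trend, but an equal fall is ignored if it is hidden under alternating fluctuations. This mechanism does not depend on randomness or on tie-breaking.

**Proposition 4.2.** *Under (W), there are a periodic input and constants $c,C>0$ such that every minimizer of (2) gives $\tilde\tau_N\ge cN-C$ for all $N>T$.*

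### 4.2 Size of the Drift for Long Periods

**Theorem 4.3.** *Let $H=0$ and $\tau\equiv0$. Let $\varepsilon_1$ have a density $f$ of bounded variation, and put $\kappa=\int f^2$. Fix $n\ge2$, set $N=nT$, and let $T\to\infty$ with*
$$T^{1/3}\log^3T\le\lambda_1=o(\sqrt T),\qquad 0\le\lambda_2\le T.$$
*For any measurable choice of minimizer, let $m_k$ be the mean of $\tilde\tau$ over the $k$-th season. Then, jointly for $2\le k\le n$,*
$$\kappa\sqrt{12T}\,(m_k-m_1)\ \Rightarrow\ Z_k-Z_1+\sum_{i=2}^kZ'_i,$$
*where all $Z_i,Z_i'$ are independent standard normals.*

The random walk thus has step variance $1/(12\kappa^2T)$, whatever the weights in this range. This is the asymptotic variance of the Hodges–Lehmann estimator [9]. It equals $\pi/(3T)$ for standard Gaussian noise.

### 4.3 Lower Bound for Arbitrary Convex Penalties

Now let $H=0$, and let $\hat x$ be the least-norm minimizer of $\|g-Mx\|_1+P(x)$. Here $P$ is any proper closed convex function for which the minimum is always attained. It may encode constraints and may depend on $N$, $T$ and the noise law. For the true trend $\tau_t=\beta t$, put $e_t=\tilde\tau_t-\beta t$ and
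$$\mathrm{err}_2=\min_c\Big(\tfrac1N\sum_t(e_t-c)^2\Big)^{1/2},\qquad \mathrm{err}_\infty=\min_c\max_t|e_t-c|.$$

**Theorem 4.4.** *Let the noise density $f$ have finite Fisher information $\mathcal I$, and let $N>T$. For $\omega>0$ put $q=\mathbb P(|\varepsilon_1-\varepsilon_2|>5\omega)$ and $\mathcal J=\mathcal I+\pi^2/\omega^2$. For every $P$ there is a slope $\beta$ such that, with probability at least $1/4$,*
$$\max_t|\nabla_Te_t|\ge\omega\qquad\text{or}\qquad \mathrm{err}_2\ge\frac{q\sqrt N}{23\,T\sqrt{\mathcal J}} . \tag{3}$$

**Corollary 4.5.** *In each case below, for every $P$ there is a slope for which the bounds hold with probability at least $1/4$.*

*(a) Let the noise law be $(1-\alpha)\mathcal N(0,1)+\alpha\mathcal N(0,\nu^2)$ with $\nu\ge10$. Then $\mathrm{err}_\infty\ge\min\{\nu/20,\ \alpha\sqrt N/(130T)\}$. If also $\nu\ge\alpha N/T$, then $\mathrm{err}_2\ge\alpha\sqrt N/(130T)$.*

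*(b) Let the noise be standard Gaussian and $N\ge3T^2$. Then $\mathrm{err}_\infty\ge c\sqrt{\log(N/T^2)}$ for an absolute constant $c>0$.*

For $N\ge T^3$, the bound in (b) has the order of the largest noise value. In the maximum norm, no convex penalty then improves on the raw noise level by more than a constant factor.

### 4.4 Drift Removal

For each $t$, let $\bar s_t$ be the mean of $\hat s$ over $T$ consecutive indices that include $t$. Put $\tau^\sharp_t=\hat\tau_t+\bar s_t$ and $s^\sharp_t=\hat s_t-\bar s_t$. This takes $O(N)$ operations and leaves the remainder unchanged. It changes nothing if $\hat s$ is already $T$-periodic with mean zero.

**Proposition 4.6.** *Assume (W), $\mathbb E|\varepsilon_1|^p<\infty$ for some $p\ge1$, and that $\tau$ has bounded increments. For any measurable choice of minimizer, $\mathbb E|\tau^\sharp_t-\tau_t|^p$ and $\mathbb E|s^\sharp_t-s_t|^p$ are bounded uniformly in $t$ and $N$.*

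## 5 DISCUSSION

The results concern exact minimizers and the single pass of [17]. They do not cover early stopping of the solver or the outer iteration of [16]. Theorems 4.1 and 4.4 use least-norm tie-breaking, while the other drift results hold for every minimizer.

Theorem 4.1 gives no numerical value of $\sigma$, and Theorem 4.3 keeps the number of seasons fixed. We have not proved that the two limits can be interchanged. We report no experiments. Theorem 4.3 suggests that the drift is small on a few long seasons, such as the eight in the synthetic data of [17], and that it matters once $N$ is comparable to $T^2$.

## 6 CONCLUSIONS

Applying an LAD loss to seasonal differences destroys the cancellation that keeps their sum bounded. Throughout the working range and under mild noise conditions, least-norm Fast RobustSTL turns i.i.d. noise into a Brownian trend. For unfiltered data with gross outliers, no other convex penalty avoids an error of this order on all linear trends. Recentering locally prevents the growth. Finding $\sigma$ as a function of $T,\lambda_1,\lambda_2$ remains open.

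## A APPENDIX

### A.1 Two Deterministic Lemmas

We allow any integer interval $[n_0,n_1]$ as the record. Its variables are $x_j$ for $n_0<j\le n_1$, and its *rows* are the indices $n_0+T\le t\le n_1$. At a minimizer there are subgradients $u_t,v_j,w_j$ of the absolute value at $g_t-(Mx)_t$, $x_j$ and $(Dx)_j$ such that
$$\sum_{t=j}^{j+T-1}u_t=\lambda_1v_j+\lambda_2(w_j-w_{j+1}), \tag{4}$$
where missing terms are zero. Both lemmas assume (W), and their constants depend only on $T,\lambda_1,\lambda_2$.

**Lemma A.1.** *There are $\gamma,C>0$ with the following property. Let $\chi:\mathbb Z\to[-1,1]$ vanish off the rows and satisfy $|\chi_{s+1}-\chi_s|\le\gamma$. Put $\psi_s=(-1)^s\chi_s$. Then every minimizer satisfies*
$$|x_t|\le C\sum_{\text{rows }s}e^{-\gamma|s-t|}\,(|g_s|-\psi_sg_s).$$

*Proof.* Let $\gamma\le1/T$ and $\phi_s=e^{-\gamma|s-t|}$, so that $\phi_s=(1+O(\gamma))\phi_j$ for $|s-j|\le T$. Put
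$$r=g-Mx,\qquad S=\sum_j\phi_j|x_j|,\qquad S'=\sum_j\phi_j|(Dx)_j|.$$
Compare $x$ with $x'=(1-\phi)x$. Up to errors of $\ell_1$ norm $O(\gamma S)$, we have $g-Mx'=(1-\phi)r+\phi g$ and $Dx'=(1-\phi)Dx$. Hence $\mathcal E(x)\le\mathcal E(x')$ gives
$$\lambda_1S+\lambda_2S'\le\sum_s\phi_s(|g_s|-|r_s|)+O(\gamma S).$$
Since $|r_s|\ge\psi_sr_s$, the sum on the right is at most
$$\sum_s\phi_s(|g_s|-\psi_sg_s)+\sum_s\phi_s\psi_s(Mx)_s .$$

Let $U=\sum_j\phi_j\psi_jx_j$. Summing the alternating signs over windows of length $T$ shows that $\sum_s\phi_s\psi_s(Mx)_s$ is $U+O(\gamma S)$ for odd $T$, and $O(\gamma S)$ for even $T$.

Clearly $|U|\le S$. Summation by parts gives $\sum_j\phi_j\psi_j(Dx)_j=2U+O(\gamma S)$, so also $|U|\le S'/2+O(\gamma S)$. Mixing the two bounds with weight $\min(2\lambda_2,1)$ on the second yields
$$|U|\le(1-2\lambda_2)_+S+\lambda_2S'+O(\gamma S).$$
By (W), $\lambda_1>(1-2\lambda_2)_+$. For small $\gamma$ we can therefore absorb these terms on the left, and $|x_t|\le S$ finishes the proof. □

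Fix an integer $\ell\ge\max\{1,16\lambda_2/(T-\lambda_1)\}$. On $\mathbb Z$, let $z=\ell^{-1}\mathbf 1_{[1,\ell]}$ and $a=Mz$. Then $a\ge0$ and $\sum_t a_t=T$.

**Lemma A.2.** *Let $R$ be a large enough integer and $\theta\in\{0,1\}$. Suppose the rows include $[-6R,6R]$ and*

*(i) $|g_t-\theta a_t|\le R^{-2}$ for $|t|\le R$;*

*(ii) $\operatorname{sgn}(t)(-1)^tg_t\ge1$ for $R<|t|\le5R$;*

*(iii) $|g_t|\le e^{\gamma|t|/10}$ for all rows with $|t|>5R$.*

*Then every minimizer vanishes on $2R\le|t|\le3R$ and satisfies $\big|\sum_{|t|<2R}x_t-\theta\big|\le1/4$.*

*Proof.* Let $\chi_t=\operatorname{sgn}(t)$ for $R\le|t|\le5R$ and $\chi_t=0$ for $|t|\ge6R$, with linear interpolation elsewhere. The rows in (ii) contribute nothing to Lemma A.1. Also $|s-t|\ge|s|/5$ when $|t|\le4R$ and $|s|>5R$. Therefore
$$|x_t|=O(e^{-\gamma|t|}+R^{-2})\qquad(|t|\le4R). \tag{5}$$

*Vanishing.* By (5), $|(Mx)_t|<1$ for $R<|t|\le4R-T$. On these rows, (ii) forces $u_t=\operatorname{sgn}(t)(-1)^t$. Let $\mathcal Z=\{j:3R/2\le|j|\le7R/2\}$. The left side of (4), summed over any interval in $\mathcal Z$, factors into two alternating sums and has absolute value at most $1$.

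Suppose $x_t>0$ with $2R\le|t|\le3R$. Let $[j_1,j_2]\ni t$ be the maximal interval in $\mathcal Z$ on which $x>0$. Summing (4) over it gives
$$\lambda_1(j_2-j_1+1)+\lambda_2(w_{j_1}-w_{j_2+1})\le1 .$$
If the interval reaches neither end of its component of $\mathcal Z$, then $w_{j_1}=1$ and $w_{j_2+1}=-1$. This contradicts $\lambda_1+2\lambda_2>1$. Otherwise the left side is at least $\lambda_1R/2-2\lambda_2$, which exceeds $1$ for large $R$. The case $x_t<0$ is symmetric.

*The sum.* Let $x^\circ$ be the restriction of $x$ to $|j|\le R/2$, and let $h=\sum_jx^\circ_j$. By (5), the other coordinates in $[-4R,4R]$ have total absolute value $O(1/R)$. For $\xi$ supported on $|j|\le R/2$, define
$$\mathcal F(\xi)=\|\theta a-M\xi\|_1+\lambda_1\|\xi\|_1+\lambda_2\|D\xi\|_1,$$
with sums over $\mathbb Z$. The terms of $\mathcal E(x-x^\circ+\xi)$ that depend on $\xi$ involve only indices in $[-R,R]$. By (i), $\mathcal E(x-x^\circ+\xi)$ thus equals a constant plus $\mathcal F(\xi)+O(1/R)$, uniformly in $\xi$. Optimality gives
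$$\mathcal F(x^\circ)\le\mathcal F(\theta z)+O(1/R)\le\theta\lambda_1+2\lambda_2/\ell+O(1/R).$$
On the other hand,
$$\mathcal F(x^\circ)\ge T|\theta-h|+\lambda_1|h|\ge\theta\lambda_1+(T-\lambda_1)|\theta-h|.$$
So $|\theta-h|\le1/8+O(1/R)$, which proves the claim. □

Problem (2) is covariant under time shifts and positive scaling. Hence Lemma A.2 also applies to $(g_{b+t}/A)_t$ for any integer $b$ and any $A>0$.

### A.2 Proof of Proposition 4.2

Take $R\ge T+H$ to be a large multiple of $T$, and let $\Pi=6R+1$. Let $g^0$ be $\Pi$-periodic, equal to $0$ on $[-R,R]$ and to $3(-1)^t$ on $(R,5R]$. Since $\Pi$ is odd, $\operatorname{sgn}(t)(-1)^tg^0_t=3$ for $R<|t|\le5R$.

The sum of $g^0$ over a period is zero, and $\gcd(\Pi,T)=1$. Hence $g^0=\nabla_Ty^0$ for a $\Pi$-periodic sequence $y^0$ with $|y^0|\le3\Pi$.

Define a tooth by $\rho_t=\min(t/\ell,1)$ for $1\le t\le2R$, and $\rho_t=0$ otherwise. Then $\nabla_T\rho=a-\mathbf 1_{(2R,2R+T]}$. Put $y^1=y^0+\rho$. For $\theta\in\{0,1\}$, the sequence $\nabla_Ty^\theta$ satisfies (i) with no error and (ii) with lower bound $2$.

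Now use the periodic input $y_t=A\big(y^0_t+\sum_k\rho_{t-k\Pi}\big)$ with $A=1+4BR^2$. By (1), the prefilter changes $g/A$ by at most $R^{-2}/2$. So Lemma A.2 applies with $\theta=1$ around every multiple of $\Pi$ at distance at least $7R$ from the ends. The intervals $[-3R,3R]+k\Pi$ tile $\mathbb Z$, and every minimizer rises by at least $3A/4$ on each such interior interval. The boundedly many remaining increments are bounded, by Lemma A.1 with $\chi=0$. □

### A.3 Proof of Proposition 4.6

The variables $g_t$ are uniformly bounded in $L^p$. By Lemma A.1 with $\chi=0$, so are the fitted increments. For $|j-t|\le T$, the quantity $\tilde s_j+\tilde\tau_t-\tau_t$ is a convex combination of the variables
$$(y'_i-\tau_t)+(\tilde\tau_t-\tilde\tau_i),\qquad |i-t|\le K+T .$$
Each of these is bounded in $L^p$, so
$$\sup_{N,\ |j-t|\le T}\ \|\tilde s_j+\tilde\tau_t-\tau_t\|_{L^p}<\infty. \tag{6}$$
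Averaging over $j$ bounds $\tau^\sharp_t-\tau_t$. Taking $j=t$ bounds $\tau^\sharp_t+s^\sharp_t-\tau_t$, and hence $s^\sharp_t-s_t$. □

### A.4 Proof of Theorem 4.1

Extend $\varepsilon$ to an i.i.d. sequence on $\mathbb Z$. Write $\hat x^I$ for the least-norm minimizer on the record $I$.

**Step 1: regeneration events.** If $\varepsilon_1$ has support $\mathbb R$, put $c_0=0$ and $A=1+4BR^2$. Otherwise $B=0$ and the support contains some interval $[c_0-a_0,c_0+a_0]$, and we put $A=a_0/(3\Pi+1)$. In both cases every $c_0+Ay^\theta_t$ lies in the support, and $1/A=O(R)$.

Let $\Omega_b^\theta$ be the event that
$$|\varepsilon_{b+t}-c_0-Ay^\theta_t|<\frac{A}{4R^2}\quad(|t|\le7R),\qquad |\varepsilon_{b+t}-c_0|\le Ae^{\gamma|t|/20}\quad(|t|>7R).$$
The first family of conditions has positive probability. The second is independent of it, and by Markov's inequality has probability at least $1/2$ for large $R$. So $\mathbb P(\Omega_b^\theta)>0$, and this probability does not depend on $b$.

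On $\Omega_b^\theta$, consider any record containing $[b-7R,b+7R]$. By (1), $g_{b+t}/A$ is within $R^{-2}$ of $\nabla_Ty^\theta_t$ for $|t|\le6R$, which gives (i) and (ii). On all rows,
$$|g_{b+t}|/A\le2\max\{3\Pi+2,\ e^{\gamma(|t|+T)/20}\}+1,$$
which gives (iii) for large $R$. Fix such an $R$. Then Lemma A.2 applies at $b$.

**Step 2: locality.** Each term of (2) involves at most $T$ consecutive variables. If all minimizers vanish on $T$ consecutive indices, the problem therefore splits into a left and a right problem. The set of minimizers is a product, so the least-norm choice splits too.

Suppose $\Omega^0_b$ and $\Omega^0_{b'}$ occur with
$$t-d+7R\le b<t<b'\le t+d-7R.$$
The problem between the two outer zero blocks uses only observations in $[b-7R,b'+7R]$. Hence $\hat x^I_t$ is the same for all $I\supseteq[t-d,t+d]$.

Such $b,b'$ exist with probability at least $1-Ce^{-c\sqrt d}$. To see this, let $k=\lfloor\sqrt d\rfloor\ge7R$ and try the sites $b'=t+3ki$ for $1\le i\le k/6$. The conditions within distance $k$ of the different sites are independent, and each set holds with probability at least $\mathbb P(\Omega^0_0)$. At each site, the remaining conditions fail with probability $O(e^{-\gamma k/20})$. The site $b$ is found in the same way.

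It follows that $x^\infty_t=\lim_{I\uparrow\mathbb Z}\hat x^I_t$ exists almost surely. Lemma A.1 bounds all these variables in $L^p$. Since $p>2$, Hölder's inequality gives, with new constants,
$$\|\hat x^I_t-x^\infty_t\|_{L^2}\le Ce^{-c\sqrt d}\qquad\text{whenever } I\supseteq[t-d,t+d]. \tag{7}$$

**Step 3: the invariance principle.** Let $X_k=\sum_{t=kT+1}^{kT+T}x^\infty_t$. This is a stationary sequence of functions of the i.i.d. seasonal blocks of noise. By (7), $X_0$ is within $Ce^{-c\sqrt l}$ in $L^2$ of a function of the blocks $-l,\dots,l$. In particular $|\operatorname{Cov}(X_0,X_k)|\le Ce^{-c\sqrt{|k|}}$. Define
$$T\mu=\mathbb EX_0,\qquad T\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k).$$
Then $\operatorname{Var}(X_1+\dots+X_n)=nT\sigma^2+O(1)$.

We use [3, Theorem 21.1] in the following form. A stationary square-integrable function of an i.i.d. sequence obeys Donsker's invariance principle if its $L^2$ distances from functions of the coordinates $-l,\dots,l$ are summable in $l$ and its long-run variance is positive.

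By (7), $\sum_{t=2}^N\|\hat x_t-x^\infty_t\|_{L^2}=O(1)$. Also $\max_{t\le N}|x^\infty_t|=O_P(N^{1/p})=o_P(\sqrt N)$. So (a) follows once we show $\sigma>0$.

**Step 4: positivity.** Suppose $\sigma=0$. Then the centered partial sums of $X_k$ are bounded in $L^2$. Let $Y_0$ be a weak limit point of their Cesàro means, and let $Y_k$ be its shift by $k$ seasons. Then
$$X_k-T\mu=Y_k-Y_{k+1}.$$

Obtain $\varepsilon^*$ from $\varepsilon$ by independently resampling the coordinates $1,\dots,2R$, and mark quantities computed from it with a star. The variable $Y_0$ is an $L^2$ limit of functions of finitely many coordinates. Hence $Y_k^*-Y_k\to0$ in $L^2$ as $|k|\to\infty$. By telescoping,
$$\sum_{k=-n}^{n-1}(X^*_k-X_k)\to0\quad\text{in }L^2. \tag{8}$$

Since $y^0$ and $y^1$ agree outside $[1,2R]$, the event $\{\varepsilon\in\Omega^0_0,\ \varepsilon^*\in\Omega^1_0\}$ has positive probability. On it, the minimizers for both inputs vanish on $2R\le|t|\le3R$, in every large record. The sequences $g$ and $g^*$ differ only on $[1-H,2R+H+T]$. So the problems for $t<-3R$ and for $t>3R$ are identical for the two inputs, and have the same least-norm solutions.

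On $|t|<2R$, Lemma A.2 shows that the increments sum to at least $3A/4$ for $\varepsilon^*$ and at most $A/4$ for $\varepsilon$. The sum in (8) is thus at least $A/2$ on this event for all large $n$. This contradiction proves $\sigma>0$.

**Step 5: the remaining claims.** Part (c) follows from (6) with $j=t$. The same bound shows that $\hat\tau_t$ and $-(\hat s_t-s_t)$ are both within $O(1)$ in $L^2$ of $\tilde\tau_t-N^{-1}\sum_j\tilde\tau_j$.

By Step 3, $\tilde\tau_t-\tilde\tau_j$ has mean $\mu(t-j)+O(1)$ and standard deviation $\sigma|t-j|^{1/2}+O(1)$. The empirical variance of $\tilde\tau$ equals $(2N^2)^{-1}\sum_{t,j}(\tilde\tau_t-\tilde\tau_j)^2$. Taking expectations gives (b).

Finally, suppose $H=0$ or $s$ is constant. Reversing the noise in time preserves its law. It reverses and negates both $g$ and $\hat x$, so it negates $\tilde\tau_N$. Hence $\mathbb E\tilde\tau_N=0$, and $\mu=0$. □

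### A.5 Proof of Theorem 4.3

The density of $g_t=\varepsilon_t-\varepsilon_{t-T}$ is even, bounded and Lipschitz, and it equals $\kappa$ at zero. Let $F$ be its distribution function. Any $T$ consecutive values $g_t$ are independent. Put
$$G=T\log^3T/\lambda_1^2\le T^{1/3},\qquad V=G/\lambda_1\le\log^{-6}T,$$
and let $\Gamma(x)=\|Mx\|_2^2+\lambda_1\|x\|_1$. If $\Gamma(x)\le G$, then $\delta=Mx$ satisfies
$$\|\delta\|_2^2\le G,\qquad\|\delta\|_\infty\le V,\qquad\sum_t|\delta_{t+1}-\delta_t|\le2V. \tag{9}$$

**Step 1: with probability tending to one, all minimizers satisfy (9).** For $|\delta_t|\le1$, the variable $|g_t-\delta_t|-|g_t|$ has mean at least $c\delta_t^2$. Sum these variables over one season and center the sum. By symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12], its expected absolute supremum over (9) is at most $4\,\mathbb E\sup_\delta|\sum_t\eta_t\delta_t|$. Here the $\eta_t$ are independent random signs.

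Cut the season into blocks of length $m=\lceil\lambda_1^2/\log^2T\rceil$. By Cauchy–Schwarz, the block means of $\delta$ contribute $O(\sqrt{GT/m})$. By summation by parts, the deviations from these means contribute at most $4V$ times the largest absolute partial sum of signs within a block. In expectation this is $O(V\sqrt{m\log T})$. Both contributions are $O(G/\sqrt{\log T})$.

Thus, with probability tending to one, $\mathcal E(x)-\mathcal E(0)\ge c'G>0$ whenever $\Gamma(x)=G$. By convexity, every minimizer then has $\Gamma(x)<G$.

**Step 2: linearization.** We claim that, with probability tending to one,
$$\sum_{t\in Q}u_t=\sum_{t\in Q}\operatorname{sgn}(g_t)-2\kappa\sum_{t\in Q}\delta_t+o(\sqrt T). \tag{10}$$
This is to hold uniformly over sets $Q$ of at most $T$ consecutive rows, all $\delta$ satisfying (9), and all subgradients $u_t$ of the absolute value at $g_t-\delta_t$.

Let $b=\lceil\sqrt{T/V}\rceil$. Partition $Q$ into nested blocks, of length $2^jb$ at level $j$, the last block possibly being shorter. A *cell* of level $j$ is a block of that level times an interval $[i2^j/b,(i+1)2^j/b)$ with $i\in\mathbb Z$. Stop at the first level $j_*$ with $2^{j_*}b\ge T$. Then $2^{j_*}=O(\sqrt{T\,V})$, and $2^{j_*}/b$ is of order $V$.

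A level-$j$ cell contains $O(4^j)$ of the points $(t,g_t)$ in expectation. There are polynomially many choices of $Q$ and of a cell within distance one of the time axis. By Bernstein's inequality, with probability tending to one, all their counts differ from their means by $O(2^j\log T)$.

Let $\delta^{(j)}$ be the blockwise minimum of $\delta$ at level $j$, rounded down to a multiple of $2^j/b$. On a level-$j$ block, $\delta^{(j)}-\delta^{(j+1)}$ is nonnegative. It is at most the oscillation of $\delta$ on the parent block plus $2^{j+1}/b$. By (9), the region between these two graphs consists of
$$O\big(Vb/2^j+T/(2^jb)+1\big)=O(\sqrt{T\,V}/2^j)$$
cells of level $j$. The region between $\delta^{(j_*)}$ and zero consists of $O(1)$ cells of level $j_*$. Summing over the $O(\log T)$ levels gives
$$\sum_{t\in Q}\big(\mathbf 1\{g_t<\delta^{(0)}_t\}-\mathbf 1\{g_t<0\}\big)=\sum_{t\in Q}\big(F(\delta^{(0)}_t)-F(0)\big)+O(\sqrt{T\,V}\log^2T).$$

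The error term is $o(\sqrt T)$. We also have:

- $u_t\le1-2\cdot\mathbf 1\{g_t<\delta_t^{(0)}\}$, because $\delta^{(0)}\le\delta$;
- $\sum_{t\in Q}(\delta_t-\delta^{(0)}_t)=O(bV+T/b)=o(\sqrt T)$;
- $F(\delta_t)-F(0)=\kappa\delta_t+O(\delta_t^2)$, with $\sum_t\delta_t^2\le T^{1/3}$.

Together these prove "$\le$" in (10). Replacing $(g,\delta)$ by $(-g,-\delta)$ proves "$\ge$".

**Step 3: the limit.** Let $Q_k=((k-1)T,kT]$ for $2\le k\le n$, and let $L=\lceil T^{3/5}\rceil$. Average (4) over the first $L$ indices $j$ of $Q_k$. The right side has absolute value at most $\lambda_1+2\lambda_2/L=o(\sqrt T)$. Apply (10) to each window on the left.

Each window differs from $Q_k$ in at most $2L$ rows. Replacing it by $Q_k$ changes the sum of the $\delta_t$ by at most $\sqrt{2LG}=o(\sqrt T)$. It changes the averaged sum of signs by $O_P(\sqrt L)$. Since $\sum_{t\in Q_k}\delta_t=T(m_k-m_{k-1})$, we obtain
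$$2\kappa\sqrt T\,(m_k-m_{k-1})=T^{-1/2}\sum_{t\in Q_k}\operatorname{sgn}(g_t)+o_P(1).$$

The $T$ residue classes are independent and identically distributed, so the multivariate central limit theorem applies. Within a class, the signs have variance $1$, covariance $-1/3$ at lag one, and covariance $0$ at larger lags. The value $-1/3$ arises because three i.i.d. values are monotone with probability $1/3$. These are the covariances of $(Z_k-Z_{k-1}+Z'_k)/\sqrt3$. Summing over $k$ completes the proof. □

### A.6 Proofs of Theorem 4.4 and Corollary 4.5

Assume $q>0$, since otherwise (3) is trivial. Put $b=q/\sqrt{8N\mathcal J}\le\omega$ and $\beta_1=b/T$. We show that one of the slopes $0,\beta_1$ works. Call an estimate *good* for a slope if both inequalities in (3) fail. The seasonal component does not affect $g$, so we take $s=0$.

**Labels.** For $j\in\mathbb Z$, let $\chi_j(u)=\cos(\pi(u-j\omega)/2\omega)$ on $|u-j\omega|\le\omega$, and $\chi_j(u)=0$ elsewhere. Then $\sum_j\chi_j^2=1$, and $\sum_j(\chi_j')^2=\pi^2/4\omega^2$ almost everywhere.

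Independently for each $t$, draw a label $J_t$ with $\mathbb P(J_t=j\mid\varepsilon_t)=\chi_j(\varepsilon_t)^2$. Then $|\varepsilon_t-\omega J_t|\le\omega$. Let $\mathcal I_j$ be the Fisher information of the density of $\varepsilon_t$ given $J_t=j$. Since $\sum_j\chi_j\chi_j'=0$,
$$\mathbb E\,\mathcal I_{J_t}=4\sum_j\int\big((\sqrt f\chi_j)'\big)^2=\mathcal J .$$

Call row $t$ a *cut* if $|J_t-J_{t-T}|\ge4$. This happens whenever $|\varepsilon_t-\varepsilon_{t-T}|>5\omega$. Let $l_t=0$ if $t\le T$ or $t$ is a cut, and let $l_t=1+l_{t-T}$ otherwise. Alternate rows of a residue class are independent, so $\mathbb P(l_t\ge k)\le(1-q)^{\lceil k/2\rceil}$. Hence
$$\mathbb E(1+l_t)^2\le1+8(1-q)/q^2\le8/q^2.$$

**Coupling.** Define $\varepsilon'_t=\varepsilon_t+b\,l_t$. Given the labels, this is a deterministic shift of independent variables. Shifting a density of Fisher information $\mathcal I_j$ by $d$ moves its square root by at most $|d|\sqrt{\mathcal I_j}/2$ in $L^2$. The squared distance between root densities is subadditive over products.

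Moreover, $l_t\le1+l_{t-T}$, and $l_{t-T}$ is independent of $J_t$. So the squared $L^2$ distance between the root densities of $(J,\varepsilon)$ and $(J,\varepsilon')$ is at most
$$\frac{b^2}4\sum_{t>T}\mathbb E(1+l_{t-T})^2\,\mathcal J\le\frac{2Nb^2\mathcal J}{q^2}=\frac14 .$$
Their laws are therefore within total variation distance $1/2$.

**Indistinguishability.** Suppose that for each of the two slopes the estimate is good with probability more than $3/4$. By the coupling, with probability more than $1/4$, the estimate $\hat x'$ computed from $\varepsilon'$ is good for slope $0$ and $|\varepsilon'_t-\omega J_t|\le\omega$ for all $t$. So with positive probability this happens while the estimate computed from $\varepsilon_t+\beta_1t$ is good for slope $\beta_1$.

On this event, compare $g'=\nabla_T\varepsilon'$ with $g=\nabla_T\varepsilon+b$. They agree on all rows that are not cuts. On a cut, both have the sign of $J_t-J_{t-T}$ and absolute value at least $\omega$, whereas $|(M\hat x')_t|<\omega$. Hence the two objectives differ by a constant in a neighborhood of $\hat x'$. By convexity, being a minimizer of least norm is a local property. So $\hat x'$ is also the estimate for $g$.

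One trend is then good for both slopes. By the triangle inequality,
$$\beta_1\sqrt{(N^2-1)/12}<\frac{2q\sqrt N}{23\,T\sqrt{\mathcal J}} .$$
But the left side is at least $\beta_1N/4=q\sqrt N/(4\sqrt8\,T\sqrt{\mathcal J})$, and $4\sqrt8<23/2$. This contradiction proves Theorem 4.4. □

**Proof of Corollary 4.5.** The first alternative in (3) implies $\mathrm{err}_\infty\ge\omega/2$ and $\mathrm{err}_2\ge\omega/\sqrt{2N}$. The second also bounds $\mathrm{err}_\infty$, since $\mathrm{err}_\infty\ge\mathrm{err}_2$.

For (a), take $\omega=\nu/10$. Convexity of Fisher information gives $\mathcal I\le1$, so $\mathcal J\le1+\pi^2$. Also $q\ge\alpha\,\mathbb P(|\mathcal N(0,1)|>1/2)\ge0.6\alpha$. The second threshold in (3) is then at least $\alpha\sqrt N/(130T)$. If $\nu\ge\alpha N/T$, so is $\omega/\sqrt{2N}$.

For (b), put $L=\log(N/T^2)\ge1$ and $\omega=\sqrt L/5$. Then $\mathcal J\le1+25\pi^2$ and $q\ge c\,e^{-L/4}/\sqrt L$. Since $\sqrt N/T=e^{L/2}$, both alternatives give $\mathrm{err}_\infty\ge c'\sqrt L$. □
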